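# The Cost of Optimism in Stochastic Capacitated Facility Location: Minimax Regret $N^{-1/4+o(1)}$ in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many demand observations are needed, in the worst case, to choose good locations in the stochastic capacitated fixed charge facility location problem (CFLP). The data are $N$ independent demand vectors from an unknown, arbitrarily correlated distribution on a box. Regret is measured relative to the largest unit penalty times the largest total demand. For Euclidean travel costs in dimension $D\ge2$, the minimax regret over instances of all sizes is $N^{-1/(2D)+o(1)}$, and sample average approximation (SAA) attains it. In the plane, accuracy $\varepsilon$ therefore takes $\varepsilon^{-4+o(1)}$ observations. More generally, if no travel cost exceeds $\Gamma\ge1$ times the largest penalty, the rate is $\min\{\Gamma N^{-1/D},N^{-1/(2D)}\}$ up to a factor $N^{o(1)}$. In particular, the exponent in the plane is $1/2$ when penalties exceed all travel costs. For shortest-path costs on planar networks, no polynomial rate holds uniformly in the size of the instance, even with such penalties. The lower bounds apply to every decision rule, with identical facilities and known marginal distributions. Hence no blend of SAA and distributionally robust optimization improves these exponents.

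*Keywords:* Facility location, sample average approximation, minimax regret, distributionally robust optimization, locally decodable codes

## 1. Introduction

In this paper, we study the statistical limits of data-driven location decisions in the stochastic capacitated fixed charge facility location problem (CFLP). A planner opens facilities before demand is known. Demand is then shipped from the open facilities, within their capacities, or left unmet at a penalty. The planner knows the demand distribution only through $N$ observations.

Sample average approximation (SAA) treats these observations as the truth and is known to be optimistic. Distributionally robust optimization (DRO) guards against a whole set of distributions and can be pessimistic. Tsang and Shehadeh (preprint) study a trade-off (TRO) model for the CFLP that puts weight $\theta$ on the DRO objective and weight $1-\theta$ on the SAA objective. They give algorithms for computing the optimal plans for all $\theta$. Their work raises three statistical questions. How large can the optimism of SAA be? How much weight on the worst case is needed to offset it? Can some plan on the spectrum, or some other rule, make better use of the data?

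The classical guarantee requires a number of observations proportional to the number of candidate sites, so it says little about a large network with a short demand history. We answer the three questions in the worst case over instances of all sizes. The answers depend on the geometry of the travel costs.

### 1.1. Contributions

Let $\pi$ be the largest unit penalty, and let $\Lambda$ be $\pi$ times the largest total demand. We measure all errors in units of $\Lambda$.

- **Euclidean instances.** In $\mathbb R^D$, $D\ge2$, with travel costs at most $\Gamma\pi$, the minimax regret is $\min\{\Gamma N^{-1/D},N^{-1/(2D)}\}$ up to a factor $N^{o(1)}$, and SAA attains this rate (Theorems 1 and 2). In the plane, the exponent falls from $1/2$ to $1/4$ as the territory grows relative to the penalty. The lower bound is our main result. It holds for every rule, even one that knows all marginal distributions.
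- **Planar networks.** For every $\delta>0$, there are instances on planar networks with $O(N^{1+\delta})$ sites on which every rule has regret $\Omega(N^{-\delta})$, although penalties exceed all travel costs (Theorem 3). On such networks, the classical linear dependence on the number of sites cannot be replaced by a smaller power while keeping a polynomial dependence on the accuracy.
- **The TRO model.** On Euclidean instances, the same rate bounds from below, in the worst case, the weight $\theta$ needed to remove the optimism. Up to a factor $N^{o(1)}$, this weight suffices for ambiguity sets that overestimate the cost of every plan by a fixed fraction of $\Lambda$ (Corollary 1).

### 1.2. Structure of the Paper

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results. Section 5 constructs the hard instances, Section 6 analyzes them, and Section 7 concludes. The proofs are in Appendix A.

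## 2. Relevant Literature

For a finite set of plans, Kleywegt et al. (2002) bound the sample size of SAA through the logarithm of the number of plans. With $|I|$ sites, this gives $O(|I|/\varepsilon^2)$ observations for regret $\varepsilon\Lambda$. Charikar et al. (2005) obtain multiplicative guarantees for two-stage problems, again with sample sizes that grow with the number of first-stage decisions. In convex problems, stochastic approximation has dimension-free guarantees (Nemirovski et al., 2009), while empirical minimizers can need a sample linear in the dimension (Feldman, 2016). That lower bound uses general convex losses, whereas the CFLP allows only transportation costs.

Tsang and Shehadeh (2025) show that a suitable $\theta$ makes the TRO value unbiased, and they study its decay for a fixed problem. Lam (2021) shows that robust modifications cannot improve on SAA asymptotically in fixed smooth problems. Yang and Yuan (2026) study local minimax risk in linear stochastic optimization. Sanabria (2026) bounds how far regret-robust designs with transportation recourse can depart from the sample-average design. Our bounds are uniform over CFLP instances whose size may grow with $N$.

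Dimension-dependent rates are familiar in optimal transport when each observation is a single point (Dudley, 1969; see Portales et al., 2025, for barycenters). Here each observation is an entire demand vector, and the source of difficulty is different (Remark 1).

The closest idea to our lower bound is due to Briët et al. (2017). They show that locally decodable codes (Katz and Trevisan, 2000) yield distributions over smooth functions whose empirical means converge slowly in the uniform norm. We also use Reed–Muller codes, local tests for tensor codes (Ben-Sasson and Sudan, 2006), and the representation of formulas by switching networks (Shannon, 1938). Andoni et al. (2018) use chains of points as wires in a transportation metric. Our contribution is to carry out both decoding and testing inside the CFLP recourse problem, in fixed dimension, with almost no loss in the exponent. The upper bound combines chaining with the shifting technique of Hochbaum and Maass (1985).

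## 3. Problem Setting

Let $I$ be the set of sites and $J$ the set of customers; several may share a location. Site $i$ has fixed cost $c^{\rm f}_i$ and capacity $C_i$. Customer $j$ has unit penalty $c^{\rm u}_j>0$ and demand $d_j\in[0,\overline d_j]$. The unit travel cost is $t_{i,j}$. A *plan* is a vector $o\in\mathcal O\subseteq\{0,1\}^I$, and its recourse cost is

$$
Q(o,d)=\min_{x\ge0}\Big\{\sum_{i,j}t_{i,j}x_{i,j}+\sum_jc^{\rm u}_j\Big(d_j-\sum_ix_{i,j}\Big)\ :\ \sum_jx_{i,j}\le C_io_i,\ \ \sum_ix_{i,j}\le d_j\Big\}.
$$

Put $\pi=\max_jc^{\rm u}_j$ and $\Lambda=\pi\sum_j\overline d_j$, so that $0\le Q\le\Lambda$. The cost and the regret of a plan under a distribution $\mathbb P$ are

$$
\Phi_{\mathbb P}(o)=\sum_ic^{\rm f}_io_i+\mathbb E_{\mathbb P}[Q(o,d)],\qquad \operatorname{Reg}_{\mathbb P}(o)=\Phi_{\mathbb P}(o)-\min_{o'\in\mathcal O}\Phi_{\mathbb P}(o').
$$

We observe $N\ge2$ independent draws from $\mathbb P$, with empirical distribution $\widehat{\mathbb P}_N$. A *rule* is any map, possibly randomized, from the observations to a plan. It may be tailored to the instance. SAA minimizes $\Phi_{\widehat{\mathbb P}_N}$. Its regret is at most $2\Delta_N$, where

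$$
\Delta_N=\max_{o\in\mathcal O}\big|\Phi_{\widehat{\mathbb P}_N}(o)-\Phi_{\mathbb P}(o)\big|.
$$

For $\theta\in[0,1]$ and a nonempty set $\mathcal F$ of distributions on the demand box, the TRO model is

$$
\upsilon(\theta)=\min_{o\in\mathcal O}\Big\{(1-\theta)\Phi_{\widehat{\mathbb P}_N}(o)+\theta\sup_{\mathbb P'\in\mathcal F}\Phi_{\mathbb P'}(o)\Big\}.
$$

We write $\widehat o_\theta$ for any minimizer.

For $\Gamma\in[1,\infty]$, let $\mathcal K_D(\Gamma)$ be the class of instances in which sites and customers lie in $\mathbb R^D$, $t_{i,j}$ is the Euclidean distance, and $t_{i,j}\le\Gamma\pi$ for all $i,j$. Tsang and Shehadeh (preprint) assume $c^{\rm u}_j>t_{i,j}$, which places their Euclidean instances in $\mathcal K_2(1)$. Larger $\Gamma$ describes territories in which distant facilities are not worth using.

Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend only on $D$ and, where it appears, $\delta$.

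## 4. Minimax Rates for the CFLP

### 4.1. Euclidean Instances

Define

$$
\psi=\psi_D(N,\Gamma)=\min\big\{\Gamma N^{-1/D},\ N^{-1/(2D)}\big\}.
$$

**Theorem 1.** *Let $D\ge2$. For every instance in $\mathcal K_D(\Gamma)$ and every distribution on its demand box,*

$$
\mathbb E[\Delta_N]\le K\,\psi\,(\log N)^{3/2}\,\Lambda .
$$

To reach accuracy $\varepsilon$, it suffices to resolve positions to within $\varepsilon\pi$ and to ignore interactions beyond distance $\pi/\varepsilon$. A window of that width has about $\varepsilon^{-2D}$ cells, which explains the exponent. This count might seem wasteful, since every observation reports the demand in every cell. The next theorem shows that it is essentially exact.

**Theorem 2.** *Let $D\ge2$ and $\delta>0$. For every $N\ge2$ and $\Gamma\in[1,\infty]$, there are an instance in $\mathcal K_D(\Gamma)$ and a finite family $\mathcal P$ of distributions such that every rule $\widehat o$ satisfies*

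$$
\max_{\mathbb P\in\mathcal P}\ \mathbb E\big[\operatorname{Reg}_{\mathbb P}(\widehat o)\big]\ \ge\ c\,N^{-\delta}\,\psi\,\Lambda .
$$

*Moreover, the following hold for some integer $M\le KN^{1+\delta}$.*

*(a) $\mathcal O=\{0,1\}^I$. All capacities equal $1$, all penalties equal $\pi$, and all fixed costs equal $\pi/2$.*

*(b) $|I|\le2M$, $|J|\le3M$, and $\overline d_j=1$. In every scenario, exactly $M$ customers have demand $1$ and the others have demand $0$.*

*(c) All distributions in $\mathcal P$ have the same one-dimensional marginals.*

*(d) Under each of them, the optimal cost lies between $\Lambda/6$ and $\Lambda$.*

By (c), exact knowledge of the means or the mean absolute deviations does not help. By (d), the bound also holds for the relative optimality gap.

*Remark 1.* The slow rate needs capacities, correlation, and indivisible opening decisions together. Without capacities, $Q$ is linear in $d$ with coefficients in $[0,\pi]$, so $\mathbb E[\Delta_N]\le\Lambda/(2\sqrt N)$. With independent demands on an instance satisfying (a) and the size bounds in (b), the bounded differences inequality and a union bound give $\mathbb E[\Delta_N]=O(\pi\sqrt{|I||J|/N})=O(\Lambda/\sqrt N)$. If plans on such an instance may range over $[0,1]^I$, projected stochastic subgradient descent has regret $O(\pi|I|/\sqrt N)=O(\Lambda/\sqrt N)$ (Nemirovski et al., 2009).

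### 4.2. Planar Networks

Travel costs are often shortest-path distances in a road network. Planarity of the network does not give the guarantees of the Euclidean plane.

**Theorem 3.** *Let $\delta>0$. For every $N\ge2$, there are an instance and a family $\mathcal P$ satisfying (a)–(d) of Theorem 2, with $M\le KN^{1+\delta}$, as follows. Travel costs are distances in an unweighted planar graph of maximum degree four, $\pi>t_{i,j}$ for all $i,j$, and every rule satisfies*

$$
\max_{\mathbb P\in\mathcal P}\mathbb E\big[\operatorname{Reg}_{\mathbb P}(\widehat o)\big]\ge cN^{-\delta}\Lambda .
$$

*Consequently, for no fixed $\eta\in(0,1)$ and $A>0$ do $O(|I|^{1-\eta}\varepsilon^{-A})$ observations guarantee expected regret at most $\varepsilon\Lambda$ on planar networks.*

### 4.3. Implications for the TRO Model

Selecting a plan from the TRO spectrum is a rule, however $\theta$ and $\mathcal F$ are chosen from the data. Theorems 2 and 3 therefore apply to it. The Euclidean bounds also calibrate $\theta$.

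**Corollary 1.** *Let $D\ge2$ and consider an instance in $\mathcal K_D(\Gamma)$.*

*(a) For every $\mathcal F$ and fixed $\theta$, we have $\mathbb E[\operatorname{Reg}_{\mathbb P}(\widehat o_\theta)]\le\big(K\psi(\log N)^{3/2}+2\theta\big)\Lambda$.*

*(b) Suppose that $\sup_{\mathbb P'\in\mathcal F}\Phi_{\mathbb P'}(o)\ge\Phi_{\mathbb P}(o)+\eta\Lambda$ for all $o\in\mathcal O$. If $\alpha\in(0,1)$ and*

$$
\theta\eta\ge K\psi(\log N)^{3/2}+\sqrt{\log(1/\alpha)/(2N)},
$$

*then $\Phi_{\mathbb P}(\widehat o_\theta)\le\upsilon(\theta)$ with probability at least $1-\alpha$.*

*(c) On the instance of Theorem 2, let $\theta$ and $\mathcal F$ be chosen in any way from the observations and the marginals. Then some $\mathbb P\in\mathcal P$ satisfies*

$$
\mathbb E\big[\Phi_{\mathbb P}(\widehat o_\theta)-\upsilon(\theta)\big]\ge\big(cN^{-\delta}\psi-\mathbb E[\theta]\big)\Lambda.
$$

## 5. The Hard Instances

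In our instances, a plan stores a binary word by opening one site from each of many pairs. A scenario uses customers as wires that connect these pairs into a switching network. The network checks one bit of a hidden codeword by reading many stored bits at once. Each observation thus reveals at most one bit, while a wrong answer is expensive. Further scenarios penalize plans that try to pass both possible checks of a bit.

### 5.1. A Code with Many Disjoint Decoding Formulas

Fix $D\ge2$ and $\delta>0$. Choose an integer $r\ge3$ such that $D$ divides $r+1$ and $11/(r-1)\le\delta$. Choose a power of two $u\ge2^rr!$, and put

$$
T=u^{r-1},\qquad q=u^2,\qquad B=qT,\qquad b=B^{1/D},\qquad m=3b .
$$

Then $b$ is an integer that divides $T$. Let $X$ be a set of size $B$. A *formula* on words $y\in\{0,1\}^X$ is built with AND and OR from literals $[y_w=a]$, where $w\in X$ and $a\in\{0,1\}$. We require that each variable occur at most once, and we write $w\in F$ if it occurs in $F$.

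**Lemma 1.** *There are a binary linear code $\mathcal C\subseteq\{0,1\}^X$ of dimension at least $T$ and formulas $F_{w,a,\tau}$, for $w\in X$, $a\in\{0,1\}$ and $\tau\in[T]$, with the following properties.*

*(a) $F_{w,a,\tau}$ has fewer than $q$ variables, and $w$ is not among them. At a codeword $y$, it is true exactly when $y_w=a$.*

*(b) For fixed $(w,a)$, the $T$ formulas have disjoint sets of variables.*

*(c) The* tests *$H_{w,a,\tau}=\neg F_{w,a,\tau}\vee[y_w=a]$ are formulas that are true at every codeword. They can be partitioned into $4qB$* batches*, possibly empty, so that tests in one batch share no variable.*

For $\sigma\in\{1,b\}$, split $F_{w,a,1},\dots,F_{w,a,T}$ into $T/\sigma$ *chains* of $\sigma$ formulas. Let $G^\sigma_{w,a}$ be the OR, over the chains, of the AND of the formulas in each chain.

### 5.2. The Layout

**Blocks.** Let $L\ge1$, and let $n\ge12$ be a multiple of $2m$. A *block* of level $\ell\in\{0,\dots,L\}$ is a closed axis-parallel cube of side $nm^\ell$. Its two *terminals*, the *inlet* and the *outlet*, are the centers of its lower and upper faces perpendicular to the first axis.

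There is one block of level $L$, the *root*. Divide each block of level $\ell\ge1$ into $b^D=B$ equal cubes. In each of them, take the concentric cube of one third the side. These are the *children* of the block, indexed by $X$. Blocks of level $\ell$ thus have addresses $\beta\in X^{L-\ell}$. Blocks of level $0$ are *leaves*.

For $\ell\ge1$, anchor a lattice of spacing $m^\ell$ at a corner of the block. The vertices of the block's *grid graph* are the interior lattice points outside all children, together with the terminals of the block and of its children. Vertices one lattice step apart are adjacent. This graph is connected. Each terminal has exactly one edge, which is perpendicular to its face.

**Wirings.** A formula defines a series-parallel network. A literal is a directed edge from an input junction to an output junction, AND is series composition, and OR is parallel composition.

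Consider formulas with disjoint variables. A *wiring* assigns to each of their junctions a connected subgraph of the grid graph, called its *net*, so that the nets are vertex-disjoint. For a literal on variable $w$, the net of its tail contains the inlet of child $w$, and the net of its head contains the outlet of child $w$. In a *through wiring* of a single formula, the input net also contains the block's inlet, and the output net contains the block's outlet. Nets contain no other terminals.

**Lemma 2.** *If $n$ is large enough, depending only on $D$ and $\delta$, then every batch has a wiring and every $G^\sigma_{w,a}$ has a through wiring.*

Fix such an $n$ and such wirings.

**Scales.** Choose an integer $L_0$ with $L/2\le L_0\le L$. The construction has two versions.

- In the *Euclidean version*, $\sigma_\ell=b$ for $1\le\ell\le L_0$ and $\sigma_\ell=1$ for $\ell>L_0$.
- In the *network version*, $D=2$, $L_0=L$, and $\sigma_\ell=1$ for all $\ell$.

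For $0\le\ell\le L$, put

$$
h_\ell=m^{\min\{\ell,L_0\}},\qquad \varphi_\ell=\frac{T^\ell}{\sigma_1\cdots\sigma_\ell},\qquad g_\ell=\frac{\sigma_1\cdots\sigma_\ell}{m},\qquad \gamma_\ell=\varphi_\ell g_\ell=\frac{T^\ell}{m}.
$$

The $\varphi_\ell$ are integers, both $\varphi_\ell$ and $g_\ell$ are nondecreasing, and $g_\ell\le h_\ell/m$.

Informally, a block of level $\ell$ passes $\varphi_\ell$ units for free if it stores the right answer, and charges $g_\ell$ per unit otherwise. Series composition trades volume for price and preserves their product. After $L_0$ levels, the volume is small enough to be relayed far beyond the penalty radius using little total demand. This step moves the exponent from $1/D$ to $1/(2D)$.

**Sites.** Subdivide each edge of a level-$\ell$ grid graph into *hops* of length $h_\ell$. Their endpoints are the *nodes* of the block.

In a leaf, use coordinates centered at its center, in units of $n/12$, with all coordinates after the second equal to zero. The leaf has three nodes: the inlet $(-6,0)$, the *gate* $(-3,0)$, and the outlet $(6,0)$. Its only hop joins the inlet to the gate. It also has two *switch sites*, numbered $a=0,1$, at $(0,2a-1)$.

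A hop has the level of its block. The level $\ell(v)$ of a node $v$ is the highest level of a block of which it is a node. Place $U_v=(2D+1)\varphi_{\ell(v)}$ sites at each node $v$, and put

$$
M=B^L+\sum_vU_v .
$$

**Customer points.** Demand occurs only at the following points. Each point $j$ is equidistant from its *home sites*, and $\rho_j$ denotes this distance.

| Point | Home sites |
|---|---|
| a node | the sites at that node |
| the midpoint of a hop | the sites at its two ends |
| *entry point* $a$ of a leaf, $(-\tfrac32,\,a-\tfrac12)$ | the sites at the gate, and switch site $a$ |
| *resident point* of a leaf, $(\tfrac{35}{12},0)$ | both switch sites, and the sites at the outlet |
| *anchor point* of a leaf, $(0,0)$ | both switch sites |

**Costs.** The Euclidean version uses Euclidean distances and $\pi=2Dn\,m^{L_0}$. For the network version, join each customer point that is not a node to the locations of its home sites by edges of length one. Measure all distances, including $\rho_j$, in this graph, and let $\pi$ be its diameter plus $6$. In both versions, capacities are $1$, penalties are $\pi$, fixed costs are $\pi/2$, and all plans are allowed.

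**Lemma 3.** *The following hold in both versions.*

*(a) Every block containing a customer point $j$ contains its home sites.*

*(b) If $i$ is not a home site of $j$, and $\ell$ is the lowest level of a block containing both, then $t_{i,j}\ge\rho_j+g_\ell$. If $j$ is an anchor point, then also $t_{i,j}\ge3\rho_j$.*

*(c) $6\rho_j\le\pi$ for all $j$, $2g_L\le\pi$, and $M\le KB^L$.*

*In the network version, the graph is planar with maximum degree four, and $\pi\le K(L+1)$.*

### 5.3. The Demand Distributions

We define recursively what it means to *ask* a level-$\ell$ block the question $(\kappa,a)$, where $\kappa\in X^\ell$ and $a\in\{0,1\}$.

- In a leaf, activate the hop and entry point $a$.
- If $\ell\ge1$ and $\kappa=w\kappa'$, activate the hops in the through wiring of $G^{\sigma_\ell}_{w,a}$. For each literal $[y_{w'}=a']$ of this formula, ask child $w'$ the question $(\kappa',a')$.

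A *request* is a triple $(v,v',\varphi)$ of two nodes and an amount. Activations and requests determine a demand vector as follows. For bookkeeping, each unit in steps 1–3 is *based* at the location of one of its home sites.

1. Put $2\varphi_\ell$ units at the midpoint of each active level-$\ell$ hop, with $\varphi_\ell$ based at each end.
2. Put one unit at each active entry point, based at the gate. Put one unit at every resident point, based at whichever switch site is open in the plan under discussion.
3. At each node $v$, put *filler* units based at $v$, so that exactly $U_v$ units in total are based there.
4. For each request $(v,v',\varphi)$, add $\varphi$ units at $v$ and delete $\varphi$ fillers at $v'$.

There are four kinds of scenarios.

- The *query* $(\kappa,a)$ asks the root this question and has the single request (inlet of the root, outlet of the root, $\varphi_L$).
- The *decoy* $(\kappa,a)$ asks the root this question and has no request.
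- A *test scenario* of level $\ell\ge1$ is given by $\kappa'\in X^{\ell-1}$ and a batch. In every level-$\ell$ block, activate the wiring of the batch. For each literal $[y_{w'}=a']$ in the batch, ask child $w'$ the question $(\kappa',a')$. For each test in each such block, make a request of amount $\varphi_{\ell-1}$ from a fixed node of its input net to a fixed node of its output net.
- The *anchor scenario* $d^0$ is defined directly. It has $U_v$ units at each node $v$ and one unit at each anchor point.

Let $\mathcal Z$ be the $L$-fold tensor power of $\mathcal C$. It consists of the maps $z:X^L\to\{0,1\}$ such that $(z(\beta w\kappa'))_{w\in X}\in\mathcal C$ whenever $\beta$ and $\kappa'$ have total length $L-1$. Its dimension is at least $T^L$.

For $z\in\mathcal Z$, define $\mathbb P_z$ as follows. With probability $2/3$, draw $d^0$. Otherwise, draw $\ell$ uniformly from $\{0,\dots,L\}$. If $\ell\ge1$, draw $\kappa'$ and a batch uniformly and use their level-$\ell$ test scenario. If $\ell=0$, draw $\kappa\in X^L$ uniformly and toss a fair coin between the query $(\kappa,z(\kappa))$ and the decoy $(\kappa,1-z(\kappa))$. Let $\mathcal P=\{\mathbb P_z:z\in\mathcal Z\}$.

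At each point, place as many customers as the largest demand there in any scenario, each with $\overline d_j=1$. A demand of $k$ units means that the first $k$ of them have demand one.

**Lemma 4.** *The scenarios are well defined and have total demand $M$. We have $|I|\le2M$ and $M\le|J|\le3M$. The one-dimensional marginals of $\mathbb P_z$ do not depend on $z$.*

## 6. Analysis of the Hard Instances

For any map $y:X^L\to\{0,1\}$, let $o_y$ be the plan that opens all sites at nodes and switch site $y(\kappa)$ in each leaf $\kappa$. It opens exactly $M$ sites. The anchor scenario lets us restrict attention to these plans.

**Lemma 5.** *For every plan $o$ there is a map $y$, depending only on $o$, such that $\Phi_{\mathbb P_z}(o_y)\le\Phi_{\mathbb P_z}(o)$ for all $z\in\mathcal Z$.*

Define the *excess* $e(y,d)=Q(o_y,d)-\sum_jd_j\rho_j$. It is nonnegative by Lemma 3.

**Lemma 6.** *If $z\in\mathcal Z$, then $e(z,d)=0$ for every $d$ in the support of $\mathbb P_z$. Hence $o_z$ is optimal under $\mathbb P_z$, and $\operatorname{Reg}_{\mathbb P_z}(o_y)=\mathbb E_{\mathbb P_z}[e(y,d)]$.*

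We bound the excess from below by duality. Fix $y$. A price function $p$ on the site locations of a block is *regular* if, for each $\ell$, it varies by at most $g_\ell$ on every level-$\ell$ block in its domain. The *loss* of a based unit is the price at its base minus the lowest price among its open home sites. Let $\operatorname{cut}(p)$ be the total loss of the based units in the block.

Fillers have no loss, and an active level-$\ell$ hop $vv'$ contributes $\varphi_\ell|p(v)-p(v')|$. Adding a constant to $p$ does not change its cut.

**Lemma 7.** *Let $p$ be a regular price function on the root with values in $[0,g_L]$. In every query or test scenario $d$,*

$$
e(y,d)\ \ge\sum_{\text{requests }(v,v',\varphi)}\varphi\,\big(p(v)-p(v')\big)-\operatorname{cut}(p).
$$

The main estimate holds for every $y$, whether or not it is a codeword. Let $\operatorname{dist}(y,z)$ be the fraction of leaves at which $y$ and $z$ differ.

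**Proposition 1.** *For every $y$ and every $z\in\mathcal Z$,*

$$
\operatorname{Reg}_{\mathbb P_z}(o_y)\ \ge\ \frac{\gamma_L\,\operatorname{dist}(y,z)}{6(L+1)(4q^2)^L}.
$$

Since each observation reveals at most one bit of $z$, no rule can make this distance very small when $N\le T^L/2$. Theorems 2 and 3 then follow by choosing $L$ and $L_0$.

## 7. Conclusion

For Euclidean CFLP instances in dimension at least two, SAA has the optimal worst-case exponent. This exponent is set by the dimension and by the size of the territory relative to the penalty. Pessimism can make the reported cost trustworthy, but it cannot improve the exponent. On planar networks, no polynomial rate holds uniformly in the size of the instance.

Our hard instances are engineered and their constants are large, so the lower bounds limit guarantees and do not predict typical performance. It remains open to remove the factor $N^{o(1)}$ between the Euclidean bounds and to find the exact rate on planar networks.

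## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Theorem 1

We use Dudley's entropy bound in truncated form, combined with symmetrization (see Srebro et al., 2010). If a finite class of $[0,1]$-valued functions has covering numbers $\mathcal N(\varepsilon)$ in the uniform norm, then for every $\alpha\in(0,1]$,

$$
\mathbb E\max_f\big|\mathbb E_{\widehat{\mathbb P}_N}f-\mathbb E_{\mathbb P}f\big|\le K\Big(\alpha+N^{-1/2}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big). \tag{A.1}
$$

We may assume $\mathcal O=\{0,1\}^I$. Put $V=\sum_j\overline d_j$.

*Step 1.* Suppose that all points lie in a cube of side $R\pi$, where $R\ge1$. This step uses only that all penalties are at most $\pi$.

For $\varepsilon\in(0,1]$, partition the cube into $\nu=\lceil\sqrt DR/\varepsilon\rceil^D$ cells of diameter at most $\varepsilon\pi$. The signature of a plan lists the open capacity in each cell, truncated at $V$ and rounded down to a multiple of $\varepsilon V/\nu$. Moving the sites to the cell centers changes $Q$ by at most $\varepsilon\Lambda$. Truncation then changes nothing. Rounding removes at most $\varepsilon V$ units of capacity and so changes $Q$ by at most $\varepsilon\Lambda$.

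Plans with the same signature therefore have recourse costs within $4\varepsilon\Lambda$ of each other for all $d$. There are at most $(1+\nu/\varepsilon)^\nu$ signatures. Thus the functions $Q(o,\cdot)/\Lambda$ satisfy

$$
\log\mathcal N(\varepsilon)\le K(R/\varepsilon)^D\log(2R/\varepsilon).
$$

Take $\alpha=RN^{-1/D}$ and suppose that $\alpha\le1$. On $[\alpha,1]$ we have $\log(2R/\varepsilon)\le2\log N$. Since $D\ge2$, we also have $\int_\alpha^1\varepsilon^{-D/2}d\varepsilon\le\alpha^{1-D/2}\log N$. Finally, $N^{-1/2}R^{D/2}\alpha^{1-D/2}=\alpha$. Hence (A.1) gives

$$
\mathbb E[\Delta_N]\le KRN^{-1/D}(\log N)^{3/2}\Lambda. \tag{A.2}
$$

For $\alpha>1$ this bound is trivial. In $\mathcal K_D(\Gamma)$, all points are within $2\Gamma\pi$ of any one customer. For finite $\Gamma$, taking $R=4\Gamma$ gives the first term of $\psi$.

*Step 2.* For an arbitrary instance, tile space by cubes of side $R\pi$ with a uniformly random shift. A given customer is within distance $\pi$ of the boundary of its cube with probability at most $2D/R$. Fix a shift for which these customers have total maximum demand at most $2DV/R$.

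Let $Q'$ be the recourse cost when shipments between cubes are forbidden. In an optimal solution for $Q$, replace those shipments by unmet demand. This costs at most $\pi$ per unit for customers near a boundary. It costs nothing for the others, whose replaced shipments have length greater than $\pi$. Hence $0\le Q'-Q\le2D\Lambda/R$.

The function $Q'$ is a sum of recourse functions, one for each cube. Applying (A.2) to each and adding gives

$$
\mathbb E[\Delta_N]\le\big(2D/R+KRN^{-1/D}(\log N)^{3/2}\big)\Lambda .
$$

Taking $R=N^{1/(2D)}$ gives the second term of $\psi$. ∎

### Appendix A.2. Proof of Lemma 1

Consider the linear equations stating that a function on $\mathbb F_u^r$ sums to zero on every affine line. Over $\mathbb F_u$, every polynomial of total degree at most $u-2$ is a solution, because $\sum_{\xi\in\mathbb F_u}\xi^k=0$ for $0\le k\le u-2$. These polynomials define a space of functions of dimension

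$$
\binom{u-2+r}{r}\ge\frac{u^r}{2^rr!}\ge T.
$$

The equations have coefficients in $\mathbb F_2$, and rank is unchanged by field extension. So the binary solutions also form a space of dimension at least $T$. Let $X=\mathbb F_u^r\times[u]$, and obtain $\mathcal C$ from the binary solutions by storing $u$ copies of each coordinate.

There are $(u^r-1)/(u-1)\ge T$ lines through the point underlying $w$. Choose $T$ of them and remove that point. The remaining sets are disjoint, and at a codeword the parity of each equals $y_w$.

Let $P_a(Y)$ express that a set $Y$ has parity $a$. Splitting $Y$ into nearly equal halves $Y'$ and $Y''$ gives

$$
P_a(Y)=\big(P_0(Y')\wedge P_a(Y'')\big)\vee\big(P_1(Y')\wedge P_{1-a}(Y'')\big).
$$

For $|Y|=u-1$, the recursion has depth at most $\log_2u$, so each point occurs at most $u$ times. Use a different copy for each occurrence. This gives formulas with at most $u(u-1)$ variables that satisfy (a) and (b).

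By De Morgan's laws, each test is a formula with at most $q$ variables. By (a), it is true at codewords. A variable occurs in at most $2B$ tests through $F$, by (b), and in $2T\le2B$ tests as the variable $w$. Each test thus shares variables with fewer than $4qB$ others, and greedy coloring gives (c). ∎

### Appendix A.3. Proof of Lemma 2

There are finitely many formulas and batches, so it suffices to treat one of them for all large $n$. Scale the block to the unit cube.

Draw the series-parallel networks from left to right, without crossings, in a plane through the two terminals. For a through wiring, connect the input to the inlet and the output to the outlet, meeting the boundary perpendicularly. Give each literal edge a straight piece parallel to the first axis. Put a tiny axis-parallel cube on this piece, meeting the drawing exactly in the segment from its inlet to its outlet. Put tiny cubes for the unused variables away from the drawing. Deleting the open segments inside the cubes leaves disjoint compact connected sets, one for each junction.

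We may take the centers of the tiny cubes to be distinct from the centers of the children. Since $D\ge2$, an open cube with finitely many points removed is path connected. So, if the tiny cubes are small enough, they can be translated one at a time to the centers of the corresponding children without collisions. They can then be dilated until they equal the children.

Each motion extends to a diffeomorphism of the block that is the identity near the boundary and near the other cubes. Indeed, multiply its velocity field by a smooth cutoff equal to one near the moving cube, and integrate. The images of the junction sets are disjoint, compact and connected. They meet the children and the boundary only at the prescribed terminals, where they end in short perpendicular segments.

Cut off a short part of each end segment. What remains of each set has positive distance from the children, the boundary, and the other sets. For its net, take the vertices and edges of all lattice cells that meet it, together with the lattice edges along the parts cut off. For large $n$, these nets are connected and disjoint, and they contain exactly the prescribed terminals. ∎

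### Appendix A.4. Proof of Lemma 3

*Euclidean version.* Let $E_j$ be the closed ball of radius $\rho_j$ about $j$.

In a leaf, in units of $n/12\ge1$, the radii for the hop midpoint, the entry points, the resident point and the anchor point are $3/2$, $\sqrt{10}/2$, $37/12$ and $1$. These balls lie in the leaf. Every non-home site of the leaf is farther than the home sites by more than $1/2\ge g_0$. The smallest difference is $(\sqrt{18}-\sqrt{10})/2$, at an entry point. Every non-home site of an anchor point, inside or outside the leaf, is at distance at least $3$.

In a block of level $\ell\ge1$, a grid edge either stays at least one lattice step from the children and the boundary, or leaves a terminal perpendicularly. So the ball of a hop midpoint lies in the block and avoids the interiors of the children. Thus $E_j$ lies in every block containing $j$, which proves (a).

For (b) with $\ell\ge1$, there are three cases.

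1. The point $j$ lies in a child. Then $i$ is outside that child, at distance at least $h_\ell$ from it. Hence $t_{i,j}\ge\rho_j+h_\ell$.
2. The point $j$ lies in no child, and $i$ is at a node of the block. The nodes lie on a lattice of spacing $h_\ell$, and $j$ is a node or a hop midpoint. Hence $t_{i,j}-\rho_j\ge(\sqrt5-1)h_\ell/2$.
3. The point $j$ lies in no child, and $i$ lies in a child but not at one of its terminals. Then $i$ is at distance at least $h_{\ell-1}$ from the boundary of that child. Hence $t_{i,j}\ge\rho_j+h_{\ell-1}$.

In each case, $t_{i,j}-\rho_j\ge h_\ell/m\ge g_\ell$. The first two bounds in (c) follow from $\rho_j\le nm^{L_0}/2$ and $g_L\le m^{L_0}$.

*Network version.* Part (a) is a property of the same layout. The straight-line drawing of the graph has no crossings, and all degrees are at most four. The graph is bipartite, with the site locations on one side. Hence $\rho_j\in\{0,1\}$, and non-home sites are at distance at least $\rho_j+2$. Since $g_\ell=1/m$ and $\pi\ge6$, this gives (b) and the first two bounds in (c).

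Every vertex is within distance $K$ of the inlet of the lowest block containing it. Each inlet is within distance $K$ of the inlet of the parent block. So the diameter is at most $K(L+1)$.

*Size.* A level-$\ell$ block has at most $Km^\ell/h_\ell$ nodes. For $\ell\le L_0$, we have $\varphi_\ell m^\ell/h_\ell\le T^\ell$. For $\ell>L_0$, the inequality $\ell-L_0\le L_0$ gives

$$
\varphi_\ell m^\ell/h_\ell=T^\ell b^{-L_0}(3b)^{\ell-L_0}\le(3T)^\ell .
$$

Therefore $M\le K\sum_{\ell=0}^LB^{L-\ell}(3T)^\ell\le KB^L$, since $3T/B=3/q<1/2$. ∎

### Appendix A.5. Proof of Lemma 4

Even if every hop and entry point were active, steps 1 and 2 would base at most $2D\varphi_{\ell(v)}$ units at a node $v$. So there are at least $\varphi_{\ell(v)}$ fillers at $v$. The requests in a scenario use distinct nodes, and a request using $v$ has amount at most $\varphi_{\ell(v)}$. Step 4 is therefore possible. The total demand is $M$ before and after it, and also in $d^0$.

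We have $|I|=M+B^L\le2M$. A node $v$ needs at most $2U_v$ customers. The hop midpoints and entry points together need at most $\sum_vU_v$. The resident and anchor points need $2B^L$. Hence $M\le|J|\le3M$.

Only the queries and decoys depend on $z$. Condition on $\ell=0$ and on $\kappa$. The question asked is $(\kappa,0)$ or $(\kappa,1)$ with equal probability, and it determines the demand at every point except the root's terminals. The single hop at each of these terminals is active under both questions, so the demand there depends only on the coin. Thus the law of the demand at each point does not depend on $z$. ∎

### Appendix A.6. Proof of Lemma 5

Truncate all distances at $\pi$, and add a point $*$ at distance $\pi/2$ from every other point. The result is a metric. For two finite multisets, let $W$ be the minimum cost of a perfect matching after both are padded with copies of $*$ to a common large size. Then $W$ satisfies the triangle inequality.

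Regard plans and scenarios as multisets. Suppose that a scenario has $M$ units and that a plan serves $k$ of them and has $k'$ idle sites. The fixed costs and penalties add up to

$$
\tfrac\pi2(k+k')+\pi(M-k)=\tfrac\pi2M+\tfrac\pi2\big(k'+(M-k)\big).
$$

By integrality of the transportation problem, the total cost of $o$ in scenario $d$ is therefore $\pi M/2+W(o,d)$.

Take an optimal matching for $W(o,d^0)$, and let $\omega_j$ be the cost paid by unit $j$. If the anchor unit of leaf $\kappa$ is matched to one of its own switch sites, let $y(\kappa)$ be the number of that site. Otherwise, put $y(\kappa)=0$. Pair the units of $d^0$ bijectively with home sites in $o_y$. This shows that $W(o_y,d^0)\le\sum_j\rho_j$, where the sum is over the units of $d^0$.

In the optimal matching, replace each unit by its paired site. If $j$ was matched to a home site, the new cost is $0=2(\omega_j-\rho_j)$. Otherwise, $\omega_j\ge3\rho_j$ by Lemma 3, and the new cost is at most $\omega_j+\rho_j\le2(\omega_j-\rho_j)$. The other pairs keep their costs. Hence

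$$
W(o,o_y)\le2\big(W(o,d^0)-W(o_y,d^0)\big).
$$

Replacing $o$ by $o_y$ thus saves at least $W(o,o_y)/2$ in $d^0$, which has probability $2/3$. In any other scenario it loses at most $W(o,o_y)$. So the expected cost does not increase. ∎

### Appendix A.7. Proof of Lemma 6

In $d^0$, every unit can use a home site. In any other scenario, start by assigning each based unit to its base and each added unit to its own node. Every open location is then exactly full, except for a surplus at the first node of each request and an equal vacancy at the second. It suffices to move each surplus to its vacancy while keeping all units at home sites.

Reassigning the units of an active level-$\ell$ hop moves up to $\varphi_\ell$ units of load between its ends, in either direction. We claim that a level-$\ell$ block $\beta$ that is asked $(\kappa,z(\beta\kappa))$ can move $\varphi_\ell$ units from its inlet to its outlet.

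In a leaf, use the hop, move the entry unit to the open switch site, and move the resident unit to the outlet.

For $\ell\ge1$, write $\kappa=w\kappa'$ and $a=z(\beta\kappa)$. The word $(z(\beta w'\kappa'))_{w'}$ lies in $\mathcal C$, so all formulas $F_{w,a,\tau}$ are true at it. Each of the $T/\sigma_\ell$ chains therefore has a directed path of true literals from input to output. By induction, each child on such a path can move $\varphi_{\ell-1}$ units. Send this amount along each path, crossing each net by a simple path. No child is used twice, and each hop carries at most $(T/\sigma_\ell)\varphi_{\ell-1}=\varphi_\ell$. This proves the claim.

The claim settles the queries. Decoys have no requests. Each test is true at codewords, so a path of true literals carries its request in the same way.

All plans $o_y$ have the same fixed cost and nonnegative excess. The remaining assertions follow from Lemma 5. ∎

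### Appendix A.8. Proof of Lemma 7

Put $\alpha_j=\rho_j+\min\{p(i):i\text{ is an open home site of }j\}$. By Lemma 3(c), $\alpha_j\le\pi$.

We also have $\alpha_j-p(i)\le t_{i,j}$ for every open site $i$. For a home site this holds by definition. For any other site, take the lowest block containing $i$ and $j$, say of level $\ell$. It contains the home sites of $j$, so regularity and Lemma 3(b) give $\alpha_j-p(i)\le\rho_j+g_\ell\le t_{i,j}$.

Since $p\ge0$, weak duality yields

$$
Q(o_y,d)\ge\sum_jd_j\alpha_j-\sum_{i\text{ open}}p(i).
$$

The last sum equals the sum of the prices at the bases of all units created in steps 1–3. Before step 4, the right-hand side minus $\sum_jd_j\rho_j$ is therefore $-\operatorname{cut}(p)$. Each request then adds $\varphi(p(v)-p(v'))$. ∎

### Appendix A.9. Proof of Proposition 1

Fix $y$ and $z$. For $\ell\ge1$, let $s_\ell$ be the mean excess over the level-$\ell$ test scenarios. Let $s_0$ be the mean excess over the queries $(\kappa,z(\kappa))$. By Lemma 6,

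$$
\operatorname{Reg}_{\mathbb P_z}(o_y)\ge\frac{s_0+s_1+\dots+s_L}{6(L+1)}. \tag{A.3}
$$

*Step 1: barriers.* A *barrier* on a level-$\ell$ block is a regular price function with values in $[0,g_\ell]$ that equals $g_\ell$ at the inlet and $0$ at the outlet. Whatever question is asked, some barrier has cut at most $\gamma_\ell$. Indeed, give price $g_\ell$ to the inlet and $0$ to all other locations; the inlet has only one hop inside the block.

For a level-$\ell$ block $\beta$ and $\kappa\in X^\ell$, ask the question $(\kappa,1-y(\beta\kappa))$, which disagrees with the stored bit. Let $\lambda(\beta,\kappa)$ be the minimum cut of a barrier, divided by $\gamma_\ell$. Let $\overline\lambda_\ell$ be the mean of $\lambda(\beta,\kappa)$ over all such $\beta$ and $\kappa$.

In a leaf asked this question, the only open home sites of the entry unit are at the gate. Price $g_0$ at the inlet and the gate, and price $0$ elsewhere, give cut zero. Thus $\overline\lambda_0=0$.

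*Step 2: pricing a formula.* Fix a block $\beta$ of level $\ell\ge1$ and $\kappa'\in X^{\ell-1}$. Write $y'_w=y(\beta w\kappa')$ and $\lambda_w=\lambda(\beta w,\kappa')$. Let $F$ be a formula with at most $q$ variables whose network is part of an active wiring in $\beta$. Suppose that each literal $[y_w=a]$ of $F$ has its child asked $(\kappa',a)$.

The junctions of $F$ can be labeled $0$ or $1$ so that the input has label $1$, the output has label $0$, and no edge goes from $0$ to $1$. If $F$ is false at $y'$, we can also ensure that every edge from $1$ to $0$ is a false literal. This follows by induction on $F$. For an OR, combine the labelings of the parts. For an AND, use the labeling of one part, chosen to be false if $F$ is false, and label earlier junctions $1$ and later junctions $0$.

Give each net the price $g_{\ell-1}$ times its label. If the two nets of a child have the same price, give the whole child that price. Otherwise, give the child a barrier of minimum cut. Hops within nets contribute nothing, so the cut over the nets and children of $F$ is at most

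$$
q\,\gamma_{\ell-1}\ \text{ always},\qquad\text{and}\qquad\gamma_{\ell-1}\sum_{w\in F}\lambda_w\ \text{ if $F$ is false at $y'$}. \tag{A.4}
$$

*Step 3: the cost of failed tests.* For a test $H$, put $\xi_H(\beta,\kappa')=\max\{0,\,1-\sum_{w\in H}\lambda_w\}$ if $H$ is false at $y'$, and $\xi_H(\beta,\kappa')=0$ otherwise.

Consider the level-$\ell$ test scenario given by $\kappa'$ and a batch. In every level-$\ell$ block, price each test of the batch with $\xi_H>0$ as in Step 2. Give all remaining locations price $0$. This function has values in $[0,g_{\ell-1}]$ and is regular on each block of level $\ell-1$, so it is regular on the root. The request of each priced test contributes $\varphi_{\ell-1}g_{\ell-1}=\gamma_{\ell-1}$ in Lemma 7. By (A.4), the excess is at least

$$
\gamma_{\ell-1}\sum_\beta\ \sum_{H\text{ in the batch}}\xi_H(\beta,\kappa').
$$

Let $A_\ell$ be the mean, over $\beta$ and $\kappa'$, of the sum of $\xi_H(\beta,\kappa')$ over all tests. Averaging over $\kappa'$ and the $4qB$ batches gives $s_\ell\ge\gamma_{\ell-1}B^{L-\ell}A_\ell/(4qB)$. Since $T\gamma_{\ell-1}B^{L-\ell}\ge\gamma_L$, we obtain

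$$
\frac{A_\ell}{BT}\le\frac{4q\,s_\ell}{\gamma_L}. \tag{A.5}
$$

*Step 4: the recursion.* Ask $\beta$ the question $(w\kappa',a)$ with $a=1-y'_w$. Price each $F_{w,a,\tau}$ as in Step 2, and add $(\sigma_\ell-k)g_{\ell-1}$ to the prices of the $k$th formula in each chain. Consecutive formulas then agree on their common net. All chains give price $\sigma_\ell g_{\ell-1}=g_\ell$ to the input net and $0$ to the output net. Give the remaining locations price $0$. The result is a barrier on $\beta$, and its cut is the sum of the cuts of the $T$ formulas.

Let $F=F_{w,a,\tau}$ and $H=H_{w,a,\tau}$. If $F$ is true at $y'$, then $H$ is false at $y'$, and so $1\le\xi_H+\sum_{w'\in H}\lambda_{w'}$. Whether $F$ is true or false, (A.4) therefore bounds its cut by

$$
q\gamma_{\ell-1}\Big(\xi_H+\sum_{w'\in H}\lambda_{w'}\Big).
$$

Sum over $\tau$, use Lemma 1(b), and divide by $\gamma_\ell=T\gamma_{\ell-1}$. This gives

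$$
\lambda(\beta,w\kappa')\le\frac qT\Big(\sum_\tau\xi_{H_{w,a,\tau}}(\beta,\kappa')+T\lambda_w+\sum_{w'\in X}\lambda_{w'}\Big).
$$

Now average over $\beta$, $w$ and $\kappa'$. Using $B=qT$ and (A.5), we get

$$
\overline\lambda_\ell\le\frac{qA_\ell}{BT}+q(1+q)\overline\lambda_{\ell-1}\le4q^2\Big(\frac{s_\ell}{\gamma_L}+\overline\lambda_{\ell-1}\Big).
$$

Since $\overline\lambda_0=0$, it follows that $\gamma_L\overline\lambda_L\le(4q^2)^L(s_1+\dots+s_L)$.

*Step 5: the queries.* If $y(\kappa)\ne z(\kappa)$, apply Lemma 7 to the query $(\kappa,z(\kappa))$ with a barrier of minimum cut on the root. The excess is at least $\gamma_L(1-\lambda(\mathrm{root},\kappa))$. The other queries have nonnegative excess. Hence $s_0\ge\gamma_L(\operatorname{dist}(y,z)-\overline\lambda_L)$, and so

$$
\gamma_L\operatorname{dist}(y,z)\le(4q^2)^L(s_0+s_1+\dots+s_L).
$$

Together with (A.3), this proves the proposition. ∎

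### Appendix A.10. Proofs of Theorems 2 and 3

Let $L$ be the least integer with $T^L\ge2N$. Then $T^L\le2TN$ and $u^L\le KN^{1/(r-1)}$. In particular, $u^{11L}\le KN^\delta$ and $M\le KT^Lu^{2L}\le KN^{1+\delta}$.

Properties (a)–(c) hold by construction and Lemma 4. By Lemmas 3(c) and 6, the optimal cost lies between $\pi M/2$ and $2\pi M/3$. Since $\pi M\le\Lambda\le3\pi M$, property (d) follows.

Fix a rule and draw $z$ uniformly from $\mathcal Z$. Condition on the rule's randomness, on all random choices made in drawing the scenarios, and on the bits $z(\kappa)$ at the at most $N$ addresses drawn. These determine the rule's plan and hence the map $y$ of Lemma 5.

The random choices are independent of $z$. So $z$ is conditionally uniform on a coset of a subspace of dimension at least $T^L-N\ge T^L/2$. At least that many coordinates are nonconstant on the coset, and each of them is a fair bit. Therefore

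$$
\mathbb E[\operatorname{dist}(y,z)]\ge\frac{T^L}{4B^L}=\frac1{4q^L}.
$$

Apply Lemma 5 and Proposition 1, with $\gamma_L=T^L/m$ and $\Lambda\le K\pi B^L$. Since $(L+1)4^L\le u^L$, we obtain

$$
\max_{z\in\mathcal Z}\frac{\mathbb E[\operatorname{Reg}_{\mathbb P_z}(\widehat o)]}{\Lambda}\ \ge\ \frac{c}{\pi(L+1)4^Lq^{4L}}\ \ge\ \frac{c\,u^{-9L}}{\pi}. \tag{A.6}
$$

*Theorem 2.* Use the Euclidean version, and let $L_0$ be the least integer in $[L/2,L]$ with $m^{L-L_0}\le\Gamma$. All distances are at most $\sqrt D\,nm^L<\pi m^{L-L_0}\le\Gamma\pi$, so the instance lies in $\mathcal K_D(\Gamma)$.

By minimality, either $L_0=\lceil L/2\rceil$ or $m^{L-L_0+1}>\Gamma$. Also, $m=3u^{2/D}T^{1/D}\le u^2T^{1/D}$. Hence

$$
\frac{2Dn}{\pi}=m^{-L_0}\ge\frac1m\min\big\{\Gamma m^{-L},\,m^{-L/2}\big\}\ge c\,u^{-2L}\psi .
$$

The right-hand side of (A.6) is thus at least $cu^{-11L}\psi\ge cN^{-\delta}\psi$.

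*Theorem 3.* Use the network version. By Lemma 3, $\pi\le K(L+1)\le Ku^L$, so the right-hand side of (A.6) is at least $cN^{-\delta}$.

For the last assertion, choose $\delta$ with $(1+\delta)(1-\eta)+A\delta<1$, and let $\varepsilon=cN^{-\delta}/2$. On our instances, $|I|^{1-\eta}\varepsilon^{-A}=o(N)$. Yet no rule using at most $N$ observations guarantees expected regret $\varepsilon\Lambda$. ∎

### Appendix A.11. Proof of Corollary 1

Since $0\le Q\le\Lambda$, the TRO objective differs from $\Phi_{\widehat{\mathbb P}_N}$ by at most $\theta\Lambda$. Hence $\operatorname{Reg}_{\mathbb P}(\widehat o_\theta)\le2\Delta_N+2\theta\Lambda$, and Theorem 1 gives (a).

Under the assumption in (b), we have $\upsilon(\theta)\ge\Phi_{\mathbb P}(\widehat o_\theta)+\theta\eta\Lambda-\Delta_N$. Changing one observation changes $\Delta_N$ by at most $\Lambda/N$. By the bounded differences inequality,

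$$
\Delta_N\le\mathbb E[\Delta_N]+\Lambda\sqrt{\log(1/\alpha)/(2N)}
$$

with probability at least $1-\alpha$. Theorem 1 now gives (b).

For (c), note that $\upsilon(\theta)\le\upsilon(0)+\theta\Lambda$ and $\mathbb E[\upsilon(0)]\le\min_o\Phi_{\mathbb P}(o)$. Therefore

$$
\mathbb E\big[\Phi_{\mathbb P}(\widehat o_\theta)-\upsilon(\theta)\big]\ge\mathbb E\big[\operatorname{Reg}_{\mathbb P}(\widehat o_\theta)\big]-\Lambda\,\mathbb E[\theta].
$$

The marginals are the same throughout $\mathcal P$, so $\widehat o_\theta$ is a rule and Theorem 2 applies. ∎

## References

Andoni, A., Naor, A., Neiman, O., 2018. Snowflake universality of Wasserstein spaces. Annales Scientifiques de l'École Normale Supérieure 51, 657–700.

Ben-Sasson, E., Sudan, M., 2006. Robust locally testable codes and products of codes. Random Structures & Algorithms 28, 387–402.

Briët, J., Dvir, Z., Gopi, S., 2017. Outlaw distributions and locally decodable codes, in: Innovations in Theoretical Computer Science. arXiv:1609.06355.

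Charikar, M., Chekuri, C., Pál, M., 2005. Sampling bounds for stochastic optimization, in: APPROX-RANDOM, pp. 257–269.

Dudley, R.M., 1969. The speed of mean Glivenko–Cantelli convergence. Annals of Mathematical Statistics 40, 40–50.

Feldman, V., 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back, in: Advances in Neural Information Processing Systems 29.

Hochbaum, D.S., Maass, W., 1985. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32, 130–136.

Katz, J., Trevisan, L., 2000. On the efficiency of local decoding procedures for error-correcting codes, in: ACM Symposium on Theory of Computing, pp. 80–86.

Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T., 2002. The sample average approximation method for stochastic discrete optimization. SIAM Journal on Optimization 12, 479–502.

Lam, H., 2021. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

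Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A., 2009. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19, 1574–1609.

Portales, L., Pauwels, E., Cazelles, E., 2025. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.

Sanabria, E., 2026. Protect the decision, not the disaster: Regret-robust capacity sizing and positioning with transportation recourse. arXiv:2610.33361.

Shannon, C.E., 1938. A symbolic analysis of relay and switching circuits. Transactions of the AIEE 57, 713–723.

Srebro, N., Sridharan, K., Tewari, A., 2010. Smoothness, low noise and fast rates, in: Advances in Neural Information Processing Systems 23.

Tsang, M.Y., Shehadeh, K.S., 2025. On the tradeoff between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. INFORMS Journal on Optimization. arXiv:2410.19234.

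Tsang, M.Y., Shehadeh, K.S., preprint. Algorithmic approaches for identifying the trade-off between pessimism and optimism in a stochastic fixed charge facility location problem. Optimization Online.

Yang, H., Yuan, M., 2026. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
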